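# Upper and Lower Bounds on the Kendall Correlation of Online Judge Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Online ensembles of LLM judges come with regret bounds for a pointwise loss, but they are assessed by rank correlation over the whole stream. We ask what share of the Kendall correlation $\tau^*$ of the best fixed linear ensemble can be kept by a learner whose scores are irrevocable. Human ratings lie on a $k$-point scale, judge ratings lie in a finite set, and tied pairs count as zero.

Given a floor $\gamma\le\tau^*$ and any growing label budget, we obtain an asymptotic share of $\Omega(k^{-1/2}/\sqrt{\log(k/\gamma)})$ in expectation on every fixed stream. On adaptive streams we obtain $\Omega(k^{-3/2}/\sqrt{\log(k/\gamma)})$ with high probability. Our lower bounds apply to learners that use $o(T)$ bits per score on $T$ items. For $\Theta(k)$ judges and $\gamma$ polynomially small in $k$, both shares are optimal up to logarithmic factors. With only a student and a teacher, the guaranteed share is at most $1/2$ once $k\ge4$, and at most $O(k^{-1/4}\log k)$.

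## 1 Introduction

Exp-Eval (Ghari et al., 2026) combines a small judge with its teacher and learns the weights from occasional human labels. For a bounded convex loss and a fixed labeling rate, its regret against the best fixed ensemble is $O(T^{2/3})$. Its experiments report rank correlations, and the gains are described as consistent with this bound. This raises the question of how far the guarantee can be improved toward the reported metric.

There are two obstacles. First, the ensemble with the least loss can rank items in the wrong order. Second, Kendall's $\tau$ compares each item with items that arrive later, so a distribution shift can change the best order of items that have already been scored.

This paper shows that the second obstacle rules out vanishing regret. On a fixed rating scale, however, it costs at most a square-root logarithmic factor, however weak the judges are. With finitely many possible judge ratings and ties counted as zero, our contributions are:

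- **A nearly linear guarantee:** Given $\gamma\le\tau^*$ and a growing label budget, one learner reaches expected correlation $\Omega(\tau^*/\sqrt{k\log(k/\gamma)})-o(1)$ on fixed streams. A second loses a further factor of order $k$ and succeeds with high probability on adaptive streams.
- **Lower bounds with the same exponents:** With $\Theta(k)$ judges, polynomially small $\gamma$ and $o(T)$-bit scores, the exponents $1/2$ and $3/2$ cannot be improved.
- **Limits for two judges:** With $o(T)$-bit scores, no student–teacher scheme has vanishing Kendall regret when $k\ge4$. Sublinear regret in absolute error can even force a negative correlation.

## 2 Related Work

**Online learning and pooled metrics.** Label-efficient prediction (Cesa-Bianchi et al., 2005) and online ranking (Ailon, 2013) use losses that add over rounds. Closest to our protocol, Kotłowski et al. (2024, 2026) score irrevocable predictions by a function of their pooled confusion matrix and obtain vanishing regret on i.i.d. data. The 2024 paper also gives an adversarial impossibility result, whose two-phase pattern we follow. Population-optimal scores are studied by Uematsu and Lee (2015) for ordinal labels and by Zhang et al. (2026) for the Pearson correlation of judges. We give multiplicative guarantees on arbitrary streams.

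**Orderings and factorization.** Maximizing $\tau$ is an instance of maximizing the advantage over random in Maximum Acyclic Subgraph, which Charikar et al. (2007) approximate offline. We use the rounding of Krivine (1979), as presented by Alon and Naor (2006). Our vectors are an online analogue of the change of density of Lewis (1978). Log-determinant potentials and online Lewis weights are familiar from row sampling (Cohen et al., 2016; Woodruff and Yasuda, 2023). Here each item needs an irrevocable direction, where sampling needs only a weight.

**Forecasting.** We use defensive forecasting (Vovk et al., 2005) with exponential weights. Replacing labels by forecasts that pass suitable tests follows outcome indistinguishability (Dwork et al., 2021).

## 3 Proposed Online Scoring

Let $k\ge2$, and let the rating vectors of $N$ judges lie in a known finite set $\mathcal X\subset\mathbb R^N$. Exp-Eval has $N=2$. In round $t\le T$, the stream fixes $x_t\in\mathcal X$ and a human rating $r_t\in[k]$. The learner sees $x_t$ and outputs $\hat r_t\in\mathbb R$. It then sees $r_t$ if $Q_t=1$, where $Q_t$ is a fresh Bernoulli variable with mean $s=S/T$ and $S$ is the label budget. A *fixed* stream is chosen in advance, while an *adaptive* stream may depend on earlier rounds. Define

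$$\tau(a)=\frac2{T^2}\sum_{u<t}\operatorname{sgn}(a_u-a_t)\operatorname{sgn}(r_u-r_t),\qquad \tau^*=\max_{\omega\in\mathbb R^N}\tau\big((\omega^\top x_t)_t\big).$$

This is Kendall's $\tau_a$ times $1-1/T$.

Let $y_t=e_{r_t}\in\mathbb R^k$ and $J_{ij}=\operatorname{sgn}(i-j)$. For distributions $p,q$ on $[k]$, the *margin* $K(p,q)=p^\top Jq$ is the expected sign of the difference of independent draws. Unmarked norms are Euclidean, and $C$ denotes absolute constants.

In each round the learner forms a forecast $p_t$ of $y_t$, maps it to two unit vectors, and rounds these to a score.

### 3.1 Learning the Vectors

Fix $\gamma\in(0,1]$, and set $\lambda=(\gamma/(6k))^2$ and $A_0=\lambda I$. For a distribution $p$, let

$$\phi_t(p)=\frac{A_{t-1}^{-1}p}{\|A_{t-1}^{-1}p\|},\qquad \psi_t(p)=\frac{A_{t-1}^\top Jp}{\|A_{t-1}^\top Jp\|}.$$

Write $\phi_t,\psi_t$ for their values at $p_t$, and update $A_t=A_{t-1}+p_t\phi_t^\top/T$.

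The vector $\psi_t$ is chosen to profit from comparisons with earlier items. The vector $\phi_t$ maximizes $\det A_t$, which keeps item $t$ useful for comparisons with later items.

Lemma C.1 shows that $A_t$ is invertible. Also $Jp\ne0$, since its first and last entries are $p_1-1$ and $1-p_k$. Both maps are therefore continuous. Because $p^\top Jp=0$,

$$\langle\phi_t,\psi_t\rangle=0.\tag{1}$$

### 3.2 Generating Scores

For signs $\alpha,\beta$, let $o_t(\alpha,\beta)=\alpha\big(1-\beta t/(T+1)\big)$. In absolute value, $o_t$ is smaller than all earlier such values if $\beta=1$, and larger if $\beta=-1$. Hence, for $u<t$,

$$\operatorname{sgn}\big(o_u(\alpha_u,\beta_u)-o_t(\alpha_t,\beta_t)\big)=\tfrac12(\alpha_u-\alpha_t)+\tfrac12\beta_t(\alpha_u+\alpha_t).\tag{2}$$

We use two ways of choosing the signs. In both, only the product $\alpha_u\beta_t$ survives in expectation.

**Shared rounding.** Let $\kappa=\ln(1+\sqrt2)$ and

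$$U_\pm(\phi)=\bigoplus_{j\ge0}(\pm1)^j\sqrt{\frac{\kappa^{2j+1}}{(2j+1)!}}\;\phi^{\otimes(2j+1)}.$$

These maps send unit vectors to unit vectors, since $\sinh\kappa=1$, and $\langle U_+(\phi),U_-(\psi)\rangle=\sin(\kappa\langle\phi,\psi\rangle)$. Draw one centered Gaussian process $G$ whose covariance is the inner product. Output $\hat r_t=o_t(\alpha_t,\beta_t)$, where

$$\alpha_t=\operatorname{sgn}G(U_+(\phi_t)),\qquad\beta_t=\operatorname{sgn}G(U_-(\psi_t)).$$

**Fresh rounding.** An adaptive stream could learn about $G$, so this rule uses new randomness in each round. Draw one of the following exclusive outcomes:

- for each $j\in[k]$, with probability $|\phi_{t,j}|/(2\sqrt k)$, set $j_t=j$ and $a_t=\operatorname{sgn}\phi_{t,j}$;
- for each $j\in[k]$, with probability $|\psi_{t,j}|/(2\sqrt k)$, set $j_t=j$ and $b_t=\operatorname{sgn}\psi_{t,j}$;
- with the remaining probability, set $j_t=1$.

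Let $\sigma_t$ and the unassigned signs among $a_t,b_t$ be independent and uniform. Output $\hat r_t=4\sigma_tj_t+o_t(\sigma_ta_t,\sigma_tb_t)$.

Both rules use $O(\log(kT))$ bits per score.

### 3.3 Forecasting under a Label Budget

Let $\mathcal H$ consist of the functions $x\mapsto\operatorname{sgn}\omega^\top(x-x')$ on $\mathcal X$, for $\omega\in\mathbb R^N$ and $x'\in\mathcal X$. Counting faces of a hyperplane arrangement gives $|\mathcal H|\le(2|\mathcal X|+1)^{N+1}$. A *test* $v$ is one of the following sequences of continuous maps $p\mapsto v_t(p)\in[-1,1]^k$, or its negative:

1. $f(x_t)Je_j$, for $f\in\mathcal H$ and $j\in[k]$;
2. $\phi_t(p)_i\,Je_j$, for $i,j\in[k]$;
3. $J^\top(A_{t-1}-\lambda I)\psi_t(p)$.

There are $D=2(k|\mathcal H|+k^2+1)$ tests. For $\delta\in(0,1)$, set $\eta=\sqrt{\ln(D/\delta)/S}$ and

$$z_u(v)=\tfrac12\langle v_u(p_u),y_u-p_u\rangle,\qquad V_t(p)=\sum_v\exp\Big(\eta\sum_{u<t}Q_uz_u(v)\Big)v_t(p).$$

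Let $\Pi$ be Euclidean projection onto the simplex. The forecast $p_t$ is a fixed point of $p\mapsto\Pi(p+V_t(p))$, which exists by Brouwer's theorem. It satisfies

$$\langle V_t(p_t),q-p_t\rangle\le0\quad\text{for every distribution }q.\tag{3}$$

Theorem A.1 in Appendix A states the resulting guarantees.

## 4 Lower Bounds

Our hard streams have two halves. In the first, every label distribution is symmetric about the same point. All margins between these items are zero, so nothing indicates how to order them. The second half uses one distribution $\nu$, which beats some of the earlier items and loses to others. An ensemble chosen in hindsight can place the new items between these two groups. The learner can only insert them into the order it has already fixed.

The table compares the shares of $\tau^*$, up to constants. The last column assumes $o(T)$-bit scores and sufficiently small $\gamma$. Appendix B gives the formal statements.

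| Stream | Judges | Achieved | Cannot be exceeded |
|---|---|---|---|
| Fixed | $\Theta(k)$ | $k^{-1/2}/\sqrt{\log(k/\gamma)}$ | $k^{-1/2}$ |
| Adaptive | $\Theta(k)$ | $k^{-3/2}/\sqrt{\log(k/\gamma)}$ | $k^{-3/2}\log k$ |
| Fixed | $2$ | $k^{-1/2}/\sqrt{\log(k/\gamma)}$ | $k^{-1/4}\log k$ |

## 5 Conclusion

With $o(T)$-bit scores, the vanishing regret of Exp-Eval cannot be extended to Kendall's $\tau$ on scales of four or more points. A share of the best correlation can still be guaranteed. For large panels of weak judges, the optimal share is $k^{-1/2}$ on fixed streams and $k^{-3/2}$ on adaptive streams, up to logarithms in $k/\gamma$.

## A Analysis of the Proposed Learners

**Theorem A.1.** *Let $L=\log_2(1+36k^2/\gamma^2)$, and assume $T\ge36k^2/\gamma^2$ and $\eta\le1/2$.*

*(a) On every fixed stream with $\tau^*\ge\gamma$, shared rounding satisfies*
$$\mathbb E\,\tau(\hat r)\ge\frac{\tau^*}{4\sqrt{kL}}-20\sqrt k\,\eta-\delta.$$

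*(b) On every adaptive stream, with probability at least $1-2\delta$, either $\tau^*<\gamma$ or fresh rounding satisfies*
$$\tau(\hat r)\ge\frac{\tau^*}{16k^{3/2}\sqrt L}-C\eta.$$

The proof is in Appendix C.2. With $\delta=1/S$ and $k,\mathcal X$ fixed, the additive terms vanish as $S\to\infty$, however small $S/T$ is. The number of judges affects only these terms.

## B Limits of Online Ensembling

A learner has *finite precision* if, for each $T$, its scores lie in a fixed set of size $e^{o(T)}$. It may be randomized and may see every label after scoring the item. This condition excludes a degenerate strategy: with unlimited precision, one can sort binary labels perfectly without any judge, by always bisecting the gap between past positives and past negatives.

Below, $k$ and $\gamma$ are fixed, and $T\to\infty$ through the multiples of an integer depending on $k$. Random $o(1)$ terms are bounded and tend to zero in probability. A *random fixed stream* is drawn in advance, independently of the learner.

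**Theorem B.1.** *The following hold for every finite-precision learner.*

*(a) Let $k\ge7$, $m=\lfloor(k-3)/4\rfloor$ and $0<\gamma\le1/k$. There is a random fixed stream with $m$ judges on which*
$$\tau^*\ge\gamma-o(1),\qquad\mathbb E\,\tau(\hat r)\le\frac{2\gamma}{\sqrt m}+o(1).$$

*(b) Let $k\ge19$, let $n$ be the largest even integer with $8n+3\le k$, and let $0<\gamma\le1/(3k^{3/2}\sqrt{\ln k})$. There is an adaptive stream with $n$ judges on which*
$$\tau^*\ge\gamma-o(1),\qquad\tau(\hat r)\le\frac{57\gamma\ln n}{n^{3/2}}+o(1).$$

**Theorem B.2.** *With two judges, the following hold for every finite-precision learner.*

*(a) For $k\ge4$, there is a random fixed stream with $\tau^*\ge1/16-o(1)$ and $\mathbb E\,\tau(\hat r)\le1/32+o(1)$.*

*(b) For $k\ge19$, there are $\gamma_k>0$ and a random fixed stream with $\tau^*\ge\gamma_k-o(1)$ and $\mathbb E\,\tau(\hat r)\le Ck^{-1/4}(\ln k)\,\mathbb E\,\tau^*+o(1)$.*

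*(c) For $k\ge4$, there is an i.i.d. stream with $\tau^*=0.14+o(1)$ on which expected absolute-error regret $o(T)$ against the best linear ensemble implies $\tau(\hat r)=-0.14+o(1)$.*

The proofs are in Appendices C.3 and C.4.

## C Proofs

### C.1 Auxiliary Lemmas

The first two lemmas use the assumptions of Theorem A.1.

**Lemma C.1.** *Each $A_t$ is invertible, and for all $h\in\mathbb R^k$,*
$$\|A_t^\top h\|\ge\sqrt{\frac2{kL}}\cdot\frac1T\sum_{u\le t}|\langle p_u,h\rangle|.$$

*Proof.* Let $w_u=\|A_{u-1}^{-1}p_u\|/T>0$. Then $p_u/T=w_uA_{u-1}\phi_u$, so
$$A_u=A_{u-1}(I+w_u\phi_u\phi_u^\top).$$
By induction, all singular values of $A_u$ are at least $\lambda$. Thus $w_u\le1/(\lambda T)\le1$. The operator norm of $A_T$ is at most $1+\lambda$, which gives
$$\sum_uw_u\le\sum_u\log_2(1+w_u)=\log_2\frac{\det A_T}{\lambda^k}\le kL.$$

Put $h_u=A_u^\top h$ and $f_u=\langle p_u,h\rangle/T=w_u\langle\phi_u,h_{u-1}\rangle$. Since $h_u=h_{u-1}+f_u\phi_u$, we have $\|h_u\|^2\ge\|h_{u-1}\|^2+2f_u^2/w_u$. Summing and applying Cauchy–Schwarz yields
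$$\|h_t\|^2\ge2\sum_{u\le t}\frac{f_u^2}{w_u}\ge\frac2{kL}\Big(\sum_{u\le t}|f_u|\Big)^2.\qquad\blacksquare$$

**Lemma C.2.** *On any adaptive stream, with probability at least $1-\delta$, every test $v$ and every $t$ satisfy*
$$\frac1T\Big|\sum_{u\le t}\langle v_u(p_u),y_u-p_u\rangle\Big|\le14\eta.$$

*Proof.* Let $\Phi_t=\sum_v\exp(\eta\sum_{u\le t}Q_uz_u(v))$. We have $|z_u|\le1$, and $e^a\le1+a+a^2$ for $|a|\le1$. So (3) gives $\Phi_t\le(1+\eta^2Q_t)\Phi_{t-1}$. For each test it follows that
$$\sum_{u\le t}Q_uz_u\le\frac{\ln D}\eta+\eta\sum_{u\le t}Q_u.$$

Let $Y_u=(Q_u-s)(\eta-z_u)$. Given everything before $Q_u$ is drawn, $Y_u$ has mean zero, $|Y_u|\le2$ and $\mathbb EY_u^2\le4s$. Hence $\mathbb Ee^{\eta Y_u}\le e^{4\eta^2s}$. By Ville's inequality and a union bound, with probability at least $1-\delta$,
$$\sum_{u\le t}Y_u\le\frac{\ln(D/\delta)}\eta+4\eta S$$
for all tests and all $t$. Adding the two bounds gives $s\sum_{u\le t}z_u\le2\ln(D/\delta)/\eta+5\eta S=7\eta S$. The tests are closed under negation, so the claim follows. ∎

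**Lemma C.3.** *Let $Z_t$ be an adapted process in a finite set $\Omega$, with conditional law $\rho_t$ given the past. Fix $F:\Omega^2\to[-1,1]$ and extend it bilinearly to distributions. With probability at least $1-\delta$,*
$$\frac2{T^2}\Big|\sum_{u<t}\big(F(Z_u,Z_t)-F(\rho_u,\rho_t)\big)\Big|\le C\sqrt{\frac{\ln(2|\Omega|/\delta)}T}.$$

*Proof.* The sum $\sum_t\sum_{u<t}(F(Z_u,Z_t)-F(Z_u,\rho_t))$ is a martingale with increments bounded by $2T$. The remainder is $\sum_t\sum_z\rho_t(z)M_t(z)$, where each $M_t(z)=\sum_{u<t}(F(Z_u,z)-F(\rho_u,z))$ is a martingale with increments bounded by $2$. Apply the maximal Azuma inequality to these $|\Omega|+1$ martingales. ∎

### C.2 Proof of Theorem A.1

Define
$$\Gamma=\frac2{T^2}\sum_{u<t}|K(p_u,p_t)|,\qquad\Lambda=\frac2{T^2}\sum_{u<t}\langle\phi_u,\psi_t\rangle K(y_u,y_t).$$
The first two steps take place on the event of Lemma C.2.

**The best ensemble.** For any $\omega$, let $c_{ut}=\operatorname{sgn}\omega^\top(x_u-x_t)$. The correlation of $\omega$ is $T^{-2}\sum_{u,t}c_{ut}K(y_u,y_t)$. Applying a test of type 1 for each $t$ shows that replacing $y_u$ by $p_u$ changes this by at most $14\eta$. By antisymmetry, replacing $y_t$ by $p_t$ involves, for each $u$, a convex combination of the same tests. It costs at most another $14\eta$. Thus
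$$\tau^*\le\Gamma+28\eta.\tag{4}$$

**The vectors.** By the tests of type 2, every coordinate of $T^{-1}\sum_{u<t}\phi_u(y_u-p_u)^\top Jy_t$ is at most $14\eta$ in absolute value. Replacing $y_u$ by $p_u$ in $\Lambda$ therefore costs at most $28\sqrt k\,\eta$, and leaves
$$\frac2T\sum_t\big\langle J^\top(A_{t-1}-\lambda I)\psi_t,\;y_t\big\rangle.$$
By the test of type 3, replacing $y_t$ by $p_t$ costs at most $28\eta$. Each summand then equals $\|A_{t-1}^\top Jp_t\|-\lambda\langle\psi_t,Jp_t\rangle$. Lemma C.1 with $h=Jp_t$, followed by (4), gives
$$\Lambda\ge\sqrt{\frac2{kL}}\,\tau^*-2\lambda\sqrt k-28(\sqrt k+2)\eta.$$
Since $\lambda L\le1$, we have $2\lambda\sqrt k\le\gamma/(3\sqrt{kL})$. If $\tau^*\ge\gamma$, then
$$\Lambda\ge\frac{\tau^*}{\sqrt{kL}}-68\sqrt k\,\eta.\tag{5}$$

**Part (a).** Condition on the label queries. On a fixed stream this determines all $\phi_t,\psi_t$, independently of $G$. The signs of two standard Gaussians with correlation $\varrho$ have correlation $\frac2\pi\arcsin\varrho$. So $\mathbb E\alpha_u=0$ and $\mathbb E\alpha_u\beta_t=\frac{2\kappa}\pi\langle\phi_u,\psi_t\rangle$ for all $u\le t$. By (1) and (2), for $u<t$,
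$$\mathbb E\operatorname{sgn}(\hat r_u-\hat r_t)=\frac\kappa\pi\langle\phi_u,\psi_t\rangle.$$
Hence $\mathbb E\tau(\hat r)=\frac\kappa\pi\mathbb E\Lambda$, where $0.28<\kappa/\pi<0.29$. Since $|\Lambda|\le1$, the event on which (5) fails lowers the bound on $\mathbb E\Lambda$ by at most $2\delta$. This proves (a).

**Part (b).** Since $|o_t|<2$, (2) shows that for $u<t$ the sign of $\hat r_u-\hat r_t$ is
$$\operatorname{sgn}(\sigma_uj_u-\sigma_tj_t)+\tfrac12\mathbf 1\{j_u=j_t,\ \sigma_u=\sigma_t\}\big(\sigma_t(a_u-a_t)+b_t(a_u+a_t)\big).$$
Average this expression over independent draws from the sampling laws of rounds $u$ and $t$. The terms that are odd in $(\sigma_u,\sigma_t)$ vanish. For each $j$,
$$\mathbb E[a_u\mathbf 1_{j_u=j}]=\frac{\phi_{u,j}}{2\sqrt k},\qquad\mathbb E[b_t\mathbf 1_{j_t=j}]=\frac{\psi_{t,j}}{2\sqrt k},\qquad\mathbb E[a_tb_t\mathbf 1_{j_t=j}]=0.$$
The average is therefore $\langle\phi_u,\psi_t\rangle/(16k)$.

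Apply Lemma C.3 to $Z_t=(j_t,\sigma_t,a_t,b_t,r_t)$, including $x_t$, $r_t$ and $p_t$ in the past. Here $|\Omega|=8k^2$. With probability at least $1-\delta$, we obtain $\tau(\hat r)\ge\Lambda/(16k)-C\eta$. Together with (5), this proves (b). ∎

### C.3 Proof of Theorem B.1

**Reduction to margins.** In each construction, $r_t$ is a fresh draw from a law $\mu^{(t)}$. Apply Lemma C.3 to $(\hat r_t,r_t)$, including $\hat r_t$ and $\mu^{(t)}$ in the past. Finite precision gives
$$\tau(\hat r)=\frac2{T^2}\sum_{u<t}\operatorname{sgn}(\hat r_u-\hat r_t)K(\mu^{(u)},\mu^{(t)})+o(1).\tag{6}$$
Applying the lemma to $(x_t,r_t)$ gives the same identity for all ensembles at once, because they induce finitely many orders on $\mathcal X$.

Suppose that the first-half laws are symmetric about a common point, and that the second half has one law $\nu$ and one rating vector $x^\circ$. Margins within each half vanish, so
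$$\tau(\hat r)\le\frac1T\sup_c\sum_{u\le T/2}\operatorname{sgn}(\hat r_u-c)\,K(\mu^{(u)},\nu)+o(1),\tag{7}$$
$$\tau^*=\frac1T\max_\omega\sum_{u\le T/2}\operatorname{sgn}\big(\omega^\top(x_u-x^\circ)\big)K(\mu^{(u)},\nu)+o(1).\tag{8}$$

**The label distributions.** When $4m+3\le k$, name consecutive levels $-(2m+1),\dots,2m+1$. For $i\in[m]$, let $\mu_i$ be uniform on $\{-2i,2i\}$. For $g\in[-1,1]^m$, define $\nu_g$ by choosing $j$ uniformly, drawing from $\mu_j$, and subtracting a random sign with mean $g_j$.

Without the subtraction, the margin against $\mu_i$ would be zero. The subtraction affects only tied comparisons, which have probability $1/(2m)$ and require $j=i$. Therefore
$$K(\mu_i,\nu_g)=\frac{g_i}{2m}.\tag{9}$$

Suppose that the first half contains $m$ equally frequent types with margins (9), and that $g$ is independent of the first-half scores. Split these items into groups containing one item of each type, and bound the supremum in (7) group by group. A threshold that ties some scores gives the average of two thresholds that do not. Hence
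$$\mathbb E\tau(\hat r)\le\frac1{4m^2}\max_{\text{orders}}\ \mathbb E\max_{0\le j\le m}(P_m-2P_j)+o(1),\tag{10}$$
where $P_j$ is the sum of the first $j$ coordinates of $g$ in the given order.

**Part (a).** Give type $i$ the law $\mu_i$ and the rating vector $e_i$, and set $x^\circ=0$. Let $g=4m\gamma\,\xi$, with $\xi$ uniform on $\{\pm1\}^m$. Taking $\omega=\xi$ in (8) gives $\tau^*\ge\gamma-o(1)$.

In any fixed order, $P_j/(4m\gamma)$ is a simple random walk. By reflection, the expected maximum of its negative is at most $\sqrt m$. So (10) is at most $2\gamma/\sqrt m+o(1)$.

**Part (b).** Take $m=2n$ and index the laws $\mu$ by $[n]\times\{\pm1\}$. The first half contains each rating vector $\zeta\in\{\pm1\}^n$ equally often, with label law $\frac1n\sum_i\mu_{(i,\zeta_i)}$. Set $x^\circ=0$.

After the first half, sort its items by score, breaking ties arbitrarily. Let $P(a)=\frac2T\sum x_u$, summed over the lowest fraction $a$ of them. Note that $P(1)=0$. We will find a unit vector nearly orthogonal to every $P(a)$.

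Let $W$ be the orthogonal complement of $\{P(2j/n):1\le j\le n/2\}$, so $\dim W\ge n/2$. For each multiple $a$ of $n^{-2}$ in $(0,1]$, let $d_a=P(a)-P(a')$, where $a'$ is the largest multiple of $2/n$ not exceeding $a$.

If $B$ contains a fraction $b$ of the first half and $v$ is a unit vector, Jensen's inequality gives
$$\exp\big(\vartheta\,\mathbb E[\langle v,\zeta\rangle\mid B]\big)\le e^{\vartheta^2/2}/b\quad\text{for all }\vartheta>0.$$
So the mean of $\zeta$ on $B$ has norm at most $\sqrt{2\ln(1/b)}$. A nonzero $d_a$ corresponds to $n^{-2}\le b\le2/n$, and hence $\|d_a\|\le4\sqrt{\ln n}/n$.

For $h$ uniform on the unit sphere of $W$ and any vector $v$, the spherical cap bound (Ball, 1997) gives
$$\Pr\big(|\langle h,v\rangle|>\epsilon\|v\|\big)\le2e^{-\epsilon^2\dim W/2}.$$
Take $\epsilon=\sqrt{20\ln n/n}$ and apply this to the $n^2$ vectors $d_a$ and the $n$ coordinate vectors. The total failure probability is at most $4n^{-3}<1$. Rounding $a$ down to a multiple of $n^{-2}$ changes $\langle h,P(a)\rangle$ by at most $n^{-3/2}$. Some unit vector $h$ therefore satisfies
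$$\|h\|_\infty\le\epsilon,\qquad\sup_a|\langle h,P(a)\rangle|\le\frac{4\sqrt{20}\ln n+1}{n^{3/2}}\le\frac{20\ln n}{n^{3/2}}.$$

The stream now chooses $g_{(i,\pm1)}=\pm\theta h_i$ with $\theta=8\sqrt2\,n^2\gamma$. The bound on $\gamma$ and $n\le k/8$ ensure that $\theta\epsilon\le1$. By (9), an item with rating vector $\zeta$ has margin $\theta\langle h,\zeta\rangle/(4n^2)$ against $\nu_g$.

Khintchine's inequality gives $\mathbb E|\langle h,\zeta\rangle|\ge1/\sqrt2$ (Szarek, 1976). Taking $\omega=h$ in (8) thus yields $\tau^*\ge\gamma-o(1)$. By (7),
$$\tau(\hat r)\le\frac\theta{8n^2}\cdot\frac{40\ln n}{n^{3/2}}+o(1)\le\frac{57\gamma\ln n}{n^{3/2}}+o(1).\qquad\blacksquare$$

### C.4 Proof of Theorem B.2

**Part (a).** Use two equally frequent types, uniform on $\{1,4\}$ and on $\{2,3\}$, with rating vectors $e_1,e_2$. Set $x^\circ=0$. Let $\nu$ be $(\frac14,0,\frac34,0)$ or its mirror image, with equal probability. The margins are $\pm(\frac18,-\frac18)$. They have the form (9) with $m=2$ and $g=\pm(\frac12,-\frac12)$. Then (8) gives $1/16$ and (10) gives $1/32$.

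**Part (b).** Let $d=\lfloor\sqrt{(k-3)/4}\rfloor$ and $m=d^2$. Give the $m$ equally frequent types the laws $\mu_i$, and let their rating vectors $z_i$ be the points of the grid $[d]^2$.

Draw a line from the motion-invariant distribution on lines meeting $[1,d]^2$, and let $\chi\in\{\pm1\}^m$ record the side of each point. By Crofton's formula, the line separates $z_i$ and $z_j$ with probability $\|z_i-z_j\|/(2(d-1))$.

We use the energy estimate behind the halfplane discrepancy bound of Alexander (1990). In the plane, $\|z\|=\frac1{2\pi}\int(1-\cos\langle\xi,z\rangle)\|\xi\|^{-3}d\xi$. So, for $w$ with zero sum,
$$\mathbb E\langle w,\chi\rangle^2=-\frac1{d-1}\sum_{i,j}w_iw_j\|z_i-z_j\|=\frac1{2\pi(d-1)}\int_{\mathbb R^2}\frac{\big|\sum_jw_je^{\mathrm i\langle\xi,z_j\rangle}\big|^2}{\|\xi\|^3}\,d\xi\ge\frac{\|w\|^2}{14d}.$$
The last step restricts the integral to $[-\pi,\pi]^2$ and uses Parseval's identity.

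Let $\bar\chi$ be the projection of $\chi$ onto the zero-sum subspace, and let $\Sigma=\mathbb E\bar\chi\bar\chi^\top$. On that subspace, $\Sigma^{-1}\preceq14d\,I$. Set $g=\theta\Sigma^{-1}\bar\chi$, where the constant $\theta>0$ is small enough that $\|g\|_\infty\le1$ for all of the finitely many values of $\chi$. Then
$$\langle g,\chi\rangle>0\ \text{almost surely},\qquad\mathbb E\langle g,\chi\rangle=\theta(m-1),\qquad\mathbb Egg^\top\preceq14d\,\theta^2I.$$

For each value of $\chi$, fix one line realizing it and take $x^\circ$ on that line. Using the normal of the line in (8) gives $\tau^*\ge\langle g,\chi\rangle/(4m^2)-o(1)$. The least possible value of $\langle g,\chi\rangle/(4m^2)$ serves as $\gamma_k$.

For the learner we use the Rademacher–Menshov argument. In any fixed order, a prefix is a union of dyadic blocks, at most one from each of at most $\ell=1+\log_2m$ levels. By Cauchy–Schwarz,
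$$\mathbb E\max_jP_j^2\le\ell\sum_{\text{blocks }B}\mathbb E\Big(\sum_{i\in B}g_i\Big)^2\le14d\,\theta^2\ell^2m.$$
Since $P_m=0$, (10) bounds the ratio of expectations by $2\ell\sqrt{14dm}/(m-1)+o(1)$. This is $O(k^{-1/4}\ln k)$.

**Part (c).** Let $x_t$ be uniform on $\{e_1,e_2\}$. Given $e_1$, the label is $3$ with probability $0.6$ and $1$ otherwise. Given $e_2$, it is $2$ with probability $0.6$ and $4$ otherwise. The margin of the first type against the second is $0.36-0.64=-0.28$. Asymptotically half of all pairs have different types, so $\tau^*=0.14+o(1)$.

The ensemble $\omega=(3,2)$ predicts the conditional medians. A score $\hat r_t$ exceeds its conditional expected absolute error by at least $0.2\,|\hat r_t-\omega^\top x_t|$. Sublinear regret therefore implies $\sum_t\mathbb E|\hat r_t-\omega^\top x_t|=o(T)$. Apart from $o(T)$ items, the learner then ranks the first type above the second, and (6) gives $\tau(\hat r)=-0.14+o(1)$. ∎

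## D Limitations

First, the bounds match only up to logarithms, for $\Theta(k)$ judges and the stated ranges of $\gamma$. For two judges on fixed streams, the exponent lies between $1/4$ and $1/2$, and we do not determine it.

Second, our learners consult every judge on every item. They enumerate the tests and compute a fixed point in each round, and we claim no running-time bound. Their scores are designed for ranking and are not calibrated ratings. The constants in the guarantees are small, and we report no experiments.

Third, we count tied pairs as zero. The tie-corrected coefficient $\tau_b$ can give a heavily tied ensemble a larger value, so the shares proved here do not transfer to it unchanged. We make no claim about Spearman's correlation.
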